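# A Modified Lagrangian Function Algorithm for Constrained Minimax Problems: Superlinear Dual Convergence from Arbitrary Positive Multipliers under a Saddle Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** A modified Lagrangian function (MLF) algorithm with first-order multiplier corrections is given for minimax problems with inequality constraints. Its subproblems are solved globally on a compact set. We assume that the data have locally Lipschitz gradients, that the solutions are interior to this set and share a nonempty multiplier set, and that a saddle inequality holds on some relatively open set of multipliers. From any positive starting vector, the multipliers then converge Q-superlinearly as the controlling parameter $t_k$ tends to zero, with ratio $O(t_k)$. No constraint qualification, strict complementarity or second order sufficient condition is needed, and the solutions need not be isolated. Under quadratic growth the primal error obeys the same bound. These results use a shifted exponential function. The unshifted MLF of He and Zhao is covered near an isolated solution with strict complementarity and quadratic growth.

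**AMS Subject Classification:** 90C47, 90C30, 49K35

**Key Words:** modified Lagrangian function, minimax problems, degenerate problems, critical multipliers, superlinear convergence

## 1. Introduction

Our subject is the problem

$$\min F(x)=\max_{1\le i\le m}f_i(x)\quad\text{s.t.}\quad g_j(x)\le0,\ \ j=1,\dots,l, \tag{1}$$

with differentiable, possibly nonconvex functions on $\mathbb R^n$. Building on Polyak [13], He and Zhao [8] treated it with the MLF

$$G(x,u,v,z,t)=t\Big(\sum_{i=1}^m u_ie^{(f_i(x)-z)/t}+\sum_{j=1}^l v_je^{g_j(x)/t}\Big),\qquad t>0.$$

Their Theorem 1 bounds the errors of the minimizer and of the updated multipliers by a multiple of $t(\|u-u^*\|+\|v-v^*\|)+|z-z^*|$, and Q-superlinear convergence is inferred. It assumes linear independence, strict complementarity, the second order sufficient condition (SOSC), a small $t$, and a start near $(u^*,v^*,z^*)$.

Two points in [8] need repair. First, its independence condition contradicts the Kuhn-Tucker equation, because $\sum u_i^*=1$. We read it as independence of the active vectors $(\nabla f_i,-1)$ and $(\nabla g_j,0)$. Second, its delayed update of $z$ can prevent superlinear convergence (Example 1). We therefore minimize in $z$ as well as in $x$.

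Stronger results are known for the quadratic augmented Lagrangian. Fernández and Solodov [5] obtained linear and superlinear rates under SOSC alone, for a starting multiplier near one that satisfies SOSC. Hang and Sarabi [7] treated a composite class containing (1). For equality constraints, a start near a noncritical multiplier suffices [10]. Rockafellar [16] works under variational sufficiency, a local convexity property. Safeguarded methods converge locally in $x$ under SOSC [1], while the rates in [3] need a locally unique multiplier. A known obstacle for remote starts is attraction to critical multipliers, which slows convergence [11]. Example 2 shows that this happens for $G$.

We prove the estimate

$$\|w^{k+1}-w^\infty\|\le Ct_k\|w^k-w^\infty\|\quad\text{for all large }k,$$

where $w=(u,v)$, for an arbitrary positive start and without SOSC. The main hypothesis is the saddle condition (c) below. It holds locally whenever some multiplier, unknown to the algorithm, satisfies SOSC. It also admits nonconvex problems in which all Hessians vanish at the solution, or in which the solutions form a circle. For convex problems such rates are familiar from proximal point theory [15]. To our knowledge the nonconvex result is new.

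The additional device is a correction of the multipliers computed from an earlier iterate. Slow convergence forces a correction, but only finitely many corrections can occur. Section 2 describes the function and the algorithm, Section 3 proves convergence, and Section 4 gives examples.

The following notation is used, with $a_+$ the componentwise positive part and $C$ a generic constant:

$$\begin{aligned}&N=m+l,\qquad y=(x,z),\qquad w=(u,v)\in\mathbb R^N,\\&h(y)=(f_1(x)-z,\dots,f_m(x)-z,g_1(x),\dots,g_l(x))^T,\\&J(x)=\text{the }N\times n\text{ Jacobian of }h\text{ with respect to }x.\end{aligned}$$

## 2. The Properties of the Shifted MLF and the Algorithm

Fix a shift $\sigma\ge0$. For $w\in\mathbb R^N_+$ and $s\in\mathbb R^N$ put

$$T(w,s)_i=[(w_i+\sigma)e^{s_i}-\sigma]_+,\qquad \psi(s_i,w_i)=\int_0^{s_i}[(w_i+\sigma)e^\tau-\sigma]_+\,d\tau,$$

and $\Psi(s,w)=\sum_i\psi(s_i,w_i)$. The shifted MLF is

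$$P(y,w,t)=z+t\,\Psi(h(y)/t,w). \tag{2}$$

For $\sigma=0$ it equals $z+G-t\sum_iw_i$. For $\sigma>0$ it is a Bregman augmented Lagrangian of the kind studied by Eckstein [4]. It is then continuously differentiable, but in general not twice differentiable.

Let $X\subset\mathbb R^n$ be compact, for instance a ball around a local solution. Let $z^*$ and $X^*$ be the optimal value and the solution set of (1) restricted to $X$. Put $c(x)=h(x,z^*)$, so that $X^*=\{x\in X\mid c(x)\le0\}$. For $x^*\in X^*$ let $A(x^*)=\{i\mid c_i(x^*)=0\}$ and

$$\Lambda(x^*)=\Big\{w\ge0\ \Big|\ \sum_{i\le m}w_i=1,\ J(x^*)^Tw=0,\ w^Tc(x^*)=0\Big\}.$$

We work under four conditions.

(a) All $f_i$ and $g_j$ have locally Lipschitz gradients.

(b) $\emptyset\ne X^*\subset\operatorname{int}X$, and $\Lambda(x^*)$ is the same nonempty set $\Lambda$ for all $x^*\in X^*$.

(c) There are $\gamma\ge0$, a neighborhood $U$ of $X^*$ and a nonempty set $W_0$, open relative to $\Lambda$, such that

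$$w^Tc(x)+\gamma\|c(x)_+\|^2\ge0\qquad(x\in U,\ w\in W_0). \tag{3}$$

(d) If $\sigma=0$, then $X^*=\{x^*\}$, some multiplier is positive on all of $A(x^*)$, and $\max_{i\in A(x^*)}c_i(x)\ge\kappa\|x-x^*\|^2$ on $X$ for some $\kappa>0$.

Condition (d) is void for $\sigma>0$. For a single $w$, inequality (3) is a form of the augmented saddle point property of Rockafellar [14].

**Lemma 1.** (Hoffman [9]) *For every matrix $B$ there is $H>0$ such that $\operatorname{dist}(d,\{d'\mid Bd'\le b\})\le H\|(Bd-b)_+\|$ for all $d$ and all $b$ for which the set is nonempty.*

**Proposition 1.** *(i) Let the data be convex and satisfy (a). If the solutions of (1) lie in $\operatorname{int}X$ and one of them has a multiplier, then (b) and (c) hold.*

*(ii) Let the data be $C^2$ and let $x^*$ be a Kuhn-Tucker point, with $z^*=F(x^*)$. Suppose that some $\bar w\in\Lambda(x^*)$ satisfies SOSC:*

$$d^T\nabla^2(\bar w^Tc)(x^*)d>0\quad\text{whenever } d\ne0\text{ and }\nabla c_i(x^*)^Td\le0\text{ for all } i\in A(x^*).$$

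*Then (b), (c) and the growth inequality in (d) hold, with $X^*=\{x^*\}$, for every small closed ball $X$ centered at $x^*$.*

*Proof.* (i) A vector $w\ge0$ with $\sum_{i\le m}w_i=1$ belongs to $\Lambda(x^*)$ exactly when $w^Tc\ge0$ on $\mathbb R^n$. This gives both assertions.

(ii) We claim that for some $\gamma>0$,

$$\bar w^Tc(x)+\gamma\|c(x)_+\|^2\ge\gamma^{-1}\|x-x^*\|^2\quad\text{if }\|x-x^*\|\le\gamma^{-1}.$$

Otherwise take violating points $x^j$ for $\gamma=j$. Since $\bar w^Tc(x^j)=O(\|x^j-x^*\|^2)$, we get $\|c(x^j)_+\|=o(\|x^j-x^*\|)$. By Taylor's formula, any limit of $(x^j-x^*)/\|x^j-x^*\|$ then contradicts SOSC.

The left side of the claim is at most $C\|c(x)_+\|$, and inactive components are negative near $x^*$. This proves the growth inequality and (b). Finally, $|(w-\bar w)^Tc(x)|\le C\|w-\bar w\|\|x-x^*\|^2$ for $w\in\Lambda$, which gives (c). □

From now on (a)-(d) are assumed. Choose $w^*\in W_0$ in the relative interior of $\Lambda$, and put

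$$I=\{i\mid w_i^*>0\},\qquad E=\{i\mid w_i^*+\sigma>0\}.$$

All vectors of $\operatorname{span}\Lambda$ vanish outside $I$, and $I\subset A(x^*)\subset E$ for every $x^*\in X^*$.

Denote the left side of (3) by $\Gamma_w(x)$, and put $\Gamma=\Gamma_{w^*}$. Take a closed ball of $\operatorname{aff}\Lambda$ centered at $w^*$ and contained in $W_0$. On $X\setminus U$ the function $\|c_+\|$ is bounded away from zero. Hence, after increasing $\gamma$, we have $\Gamma_w\ge\|c_+\|^2$ on $X$ for all $w$ in this ball. Let $W$ be the concentric ball of half the radius. As $\Gamma_w$ is affine in $w$,

$$\|c_+\|^2\le\Gamma\le C\|c_+\|,\qquad\tfrac12\Gamma\le\Gamma_w\le\tfrac32\Gamma\qquad\text{on }X\text{ for }w\in W. \tag{4}$$

The next three propositions let $\sqrt\Gamma$ play the role that $\|x-x^*\|$ has under SOSC.

**Proposition 2.** *For $x$ near $X^*$ and all $\omega\in\operatorname{span}\Lambda$,*

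$$|\omega^Tc(x)|\le C\|\omega\|\Gamma(x),\qquad\|J(x)^T\omega\|\le C\|\omega\|\sqrt{\Gamma(x)}. \tag{5}$$

*Proof.* The set $W$ contains a basis of $\operatorname{span}\Lambda$, so it suffices to treat a fixed $\omega=w\in W$. The first bound follows from (4).

Near $X^*$ the function $\Gamma_w$ is nonnegative. Its gradient $J^T(w+2\gamma c_+)$ vanishes on $X^*$ and has some Lipschitz constant $M$. Evaluating $\Gamma_w$ at $x-\nabla\Gamma_w(x)/M$ gives $\|\nabla\Gamma_w(x)\|^2\le2M\Gamma_w(x)$. Now (4) yields the second bound. □

**Proposition 3.** *Let $x^*\in X^*$, $S\subset A(x^*)$ and*

$$K_S=\{\omega\ge0\mid J(x^*)^T\omega=0,\ \omega_i=0\text{ for }i\notin S\}.$$

*Then $K_S\subset\operatorname{span}\Lambda$. For $x$ near $x^*$ and every $\omega\ge0$ supported in $S$, the projection $\bar\omega$ of $\omega$ onto $K_S$ satisfies*

$$\|\omega-\bar\omega\|\le C\big(\|J(x)^T\omega\|+\|\omega\|\sqrt{\Gamma(x)}\big).$$

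*Proof.* If $\omega\in K_S$, then a positive multiple of $w^*+\omega$ lies in $\Lambda$. This proves the inclusion. By Lemma 1 and the continuity of $J$,

$$\|\omega-\bar\omega\|\le H\|J(x^*)^T(\omega-\bar\omega)\|\le H\|J(x)^T(\omega-\bar\omega)\|+\tfrac12\|\omega-\bar\omega\|.$$

Apply (5) to $\bar\omega$ and use $\|\bar\omega\|\le\|\omega\|$. □

**Proposition 4.** *Let $x$ and $\xi$ be near $X^*$, and let $\theta=(\Gamma(x)+\Gamma(\xi))^{1/2}$. Then there is $d$ with*

$$\|d\|\le C\theta,\qquad\|(c(\xi)+c(x)+J(x)d)_+\|\le C\theta^2. \tag{6}$$

*Suppose moreover that, for some $\kappa>0$ and $\vartheta\ge2$,*

$$\|c(x)_+\|\ge\kappa\operatorname{dist}(x,X^*)^\vartheta\quad\text{near }X^*. \tag{7}$$

*Then $\operatorname{dist}(x,X^*)\le C\,\Gamma(x)^{1/\vartheta}$ near $X^*$.*

*Proof.* By compactness we may take $x$ near a fixed $x^*\in X^*$. Put $A=A(x^*)$ and $a=c(\xi)+c(x)$. By (4), $a_i\le2\theta$ for all $i$. Since $|w^{*T}a|\le C\theta^2$, it follows that $|a_i|\le C\theta$ on $I$.

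Let $\Omega$ be the set of $\omega\ge0$ supported in $A$ with $\|\omega\|\le1$. The projection $\bar\omega$ of such a vector onto $K_A$ vanishes outside $I$. Propositions 2 and 3 therefore give

$$\omega^Ta\le\bar\omega^Ta+C\theta\|\omega-\bar\omega\|\le C_1\theta^2+C_1\theta\|J(x)^T\omega\|.$$

By the minimax theorem,

$$\min_{\|d\|\le C_1\theta}\ \max_{\omega\in\Omega}\ \omega^T(a+J(x)d)\le C_1\theta^2.$$

The components of $a+J(x)d$ outside $A$ are negative, so the inner maximum equals $\|(a+J(x)d)_+\|$. This proves (6).

For $\xi=x$ we obtain $\|c(x+d/2)_+\|\le C\Gamma(x)$. Applying (7) at $x+d/2$ gives the last assertion. □

As in the convex theory of Tseng and Bertsekas [17], dual progress is measured by an entropy distance:

$$D(w',w)=\sum_i\Big[(w_i'+\sigma)\log\frac{w_i'+\sigma}{w_i+\sigma}-w_i'+w_i\Big]\ge0.$$

A term with $w_i'+\sigma=0$ is read as $w_i$. If $D(w^*,w)$ is bounded, then $w$ is bounded and $w_i+\sigma$ is bounded away from zero for $i\in E$.

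**Proposition 5.** *Let $w\ge0$ with all $w_i+\sigma>0$. Put $\hat w=T(w,s)$ and $\ell_i=\log\frac{\hat w_i+\sigma}{w_i+\sigma}$. Then $s_i\le\ell_i$, with equality if $\hat w_i>0$. The number $\psi(s_i,w_i)$ equals $\psi(\ell_i,w_i)$ and lies between $0$ and $\hat w_i-w_i$. For every $w'\ge0$,*

$$D(w',\hat w)\le D(w',w)+\Psi(s,w)-w'^Ts. \tag{8}$$

*Proof.* The first assertion follows from the definition of $T$. The integrand of $\psi$ vanishes between $s_i$ and $\ell_i$, and it always lies between $0$ and $(w_i+\sigma)e^\tau$. This gives the second assertion. Integration gives $\psi(\ell_i,w_i)=\hat w_i-w_i-\sigma\ell_i$. Hence $D(w',\hat w)-D(w',w)=\Psi(s,w)-w'^T\ell$, and (8) follows. □

**Algorithm 1.**

*Step 1.* Choose any $\eta\in(0,1)$, $t_0>0$ and $w^0>0$. Set $k=0$, $\nu=1$ and $R=1$.

*Step 2.* Find a minimizer $y^k=(x^k,z^k)$ of $P(\cdot,w^k,t_k)$ on $X\times\mathbb R$. With the minimum below taken componentwise, put

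$$\hat w^k=T(w^k,h(y^k)/t_k),\qquad r_k=\|\min(\hat w^k,-h(y^k))\|+t_k\|\hat w^k-w^k\|.$$

Stop if $r_k=0$.

*Step 3.* If $r_k>t_k^{3/4}$ or $\|\hat w^k\|>R$, perform a *reset*: put $w^{k+1}=w^0$, double $R$ and go to Step 5.

*Step 4.* Put $\epsilon_k=\nu^{-1/2}$. For each $p<k$ form

$$a=h(x^p,z^k),\qquad b=a+h(y^k)+J(x^k)d,\qquad\mu=\|b_+\|,$$

where $d$ minimizes $\|b_+\|$ subject to $\|d\|\le1$. If some $p$ satisfies

$$\mu\ge t_k^{1/4}\quad\text{and}\quad\|a_+\|^2+(a^T\hat w^k)_+\le\epsilon_k\mu, \tag{9}$$

perform a *correction* with one such $p$: put $w^{k+1}=T(\hat w^k,\epsilon_kb/\mu)$ and increase $\nu$ by one. Otherwise the iteration is *ordinary*, and $w^{k+1}=\hat w^k$.

*Step 5.* Choose $t_{k+1}\in(0,\eta t_k]$. After an ordinary iteration $k\ge1$ with $r_k\le\eta r_{k-1}$, the choice $t_{k+1}=t_k$ is also allowed. Increase $k$ by one and return to Step 2.

**Remark 1.** The minimizer exists, because $P\to\infty$ as $|z|\to\infty$, uniformly on $X$. Step 4 uses only stored function values, the current Jacobian and convex least squares problems. Rejecting updates with a large residual, as in Step 3, follows Conn, Gould and Toint [2]. The finiteness of the corrections rests on the idea of the perceptron proof [12], with diminishing nonsummable steps as in Fukushima [6]. Multiplier adjustments of other kinds appear in stabilized SQP methods [18], [19].

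## 3. Convergence Results

Write $\Gamma_k=\Gamma(x^k)$. To prove an $O(\cdot)$ estimate, it suffices to show that every subsequence has a further subsequence along which it holds.

**Lemma 2.** *For all $k$ and all $w'\in W$,*

$$\|c(x^k)_+\|+\Gamma_k\le Cr_k, \tag{10}$$

$$D(w',\hat w^k)\le D(w',w^k)-\frac{\Gamma_k}{2t_k}+e_k,\qquad\text{where } e_k=\frac{\gamma\|c(x^k)_+\|^2}{t_k}. \tag{11}$$

*The sum of $e_k$ over the iterations that are not resets is finite.*

*Proof.* For $x^*\in X^*$,

$$P(y^k,w^k,t_k)\le P((x^*,z^*),w^k,t_k)\le z^*. \tag{12}$$

By Proposition 5 this gives $z^k\le z^*+\sqrt N r_k$. Also $h_i(y^k)\le r_k$ for all $i$. Thus (10) follows from (4).

Since $w'^Th(y^k)=w'^Tc(x^k)-(z^k-z^*)$, inequalities (8) and (12) give

$$D(w',\hat w^k)\le D(w',w^k)-w'^Tc(x^k)/t_k.$$

Now (4) yields (11).

Consider a maximal block of iterations with $t_k=\tau$. Those that are not resets have $r_k\le\tau^{3/4}$. All but the last are ordinary and have $r_k\le\eta r_{k-1}$. As $e_k\le Cr_k^2/\tau$, the block contributes at most $C\sqrt\tau$ to the sum. Successive values of $\tau$ decrease at least geometrically, so the sum is finite. □

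In particular, if the algorithm stops, then $x^k\in X^*$. We assume below that it does not stop.

**Lemma 3.** *Along any subsequence with $r_k\to0$ and $\hat w^k$ bounded, we have $\operatorname{dist}(x^k,X^*)\to0$ and $|z^k-z^*|+|F(x^k)-z^*|=O(r_k)$. For large $k$ in it, $J(x^k)^T\hat w^k=0$, and there is $\bar w^k\in\Lambda$ that vanishes wherever $\hat w^k$ does and satisfies*

$$\|\hat w^k-\bar w^k\|=O(r_k+\sqrt{\Gamma_k}). \tag{13}$$

*Moreover, the vector $b$ of Step 4 satisfies, uniformly in $p$,*

$$w^{*T}b=w^{*T}c(x^p)+O(\sqrt{r_k}). \tag{14}$$

*Proof.* By (10), $x^k$ approaches $X^*$ and is eventually interior to $X$. Stationarity then gives $J(x^k)^T\hat w^k=0$ and $\sum_{i\le m}\hat w_i^k=1$.

We may assume that $x^k\to x^*$ and that $S=\{i\mid\hat w_i^k>r_k\}$ is constant. On $S$ we have $|h_i(y^k)|\le r_k$, and $S$ contains an index $i\le m$. Hence $|F(x^k)-z^k|\le r_k$, $z^k\to z^*$ and $S\subset A(x^*)$.

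Set the entries of $\hat w^k$ outside $S$ to zero and project the result onto $K_S$. Rescale it so that its first $m$ entries sum to one. By Proposition 3, this gives $\bar w^k\in\Lambda$ satisfying (13). By (5) and (10),

$$z^k-z^*=(\bar w^k)^Tc(x^k)-(\bar w^k)^Th(y^k)=O(r_k).$$

Consequently $b=c(x^p)+c(x^k)+J(x^k)d+O(r_k)$, and (5) and (10) give (14). □

**Lemma 4.** *Let $t_k\to0$. Along any subsequence on which $D(w^*,w^k)$ is bounded, $\hat w^k$ is bounded and $r_k=O(t_k\log(1/t_k))$.*

*Proof.* Here $w^k$ is bounded and $w_i^k+\sigma\ge\beta>0$ on $E$. Put $s=h(y^k)/t_k$. Since $\psi(s_i,w_i^k)\ge-w_i^k$, inequality (12) gives $z^k\le z^*+O(t_k)$. For $i\in E$ with $s_i\ge0$, it also gives

$$\beta t_k(e^{s_i}-1-s_i)\le t_k\psi(s_i,w_i^k)\le z^*-z^k+O(t_k).$$

The set $E$ contains an index $i\le m$. For this index the left side is at least $\beta(f_i(x^k)-z^k)^2/(2t_k)$ whenever $z^k\le f_i(x^k)$. Hence $z^k$ is bounded below. The display now gives $h_i(y^k)\le Ct_k\log(1/t_k)$ on $E$.

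If $\sigma>0$, then $E$ contains all indices. If $\sigma=0$, condition (d) forces $y^k\to(x^*,z^*)$, so the other components of $h(y^k)$ are eventually negative. In both cases $\|c(x^k)_+\|=O(t_k\log(1/t_k))$, and (11) shows that $\hat w^k$ is bounded.

Finally, if $h_i(y^k)\le-t_k\log(1/t_k)$, then $\hat w_i^k\le w_i^ke^{s_i}\le t_kw_i^k$. The bound on $r_k$ follows. □

**Lemma 5.** *Let $t_k\to0$. Along any infinite sequence of corrections with $\hat w^k$ bounded, there is $\beta>0$ such that eventually*

$$D(w^*,w^{k+1})\le D(w^*,\hat w^k)-\beta\epsilon_k.$$

*Proof.* Here $\epsilon_k\to0$ and $\sqrt{r_k}\le t_k^{3/8}=o(\mu)$. By Lemma 3, $a=c(x^p)+O(r_k)$ and $b$ is bounded. Thus (9) gives $\|c(x^p)_+\|^2=o(\mu)$, and the selected points $x^p$ approach $X^*$.

By (6) and (10), $\mu\le C\Gamma_p+O(r_k)$, so $\mu=O(\Gamma_p)$. By (14), $w^{*T}b=\Gamma_p+o(\mu)$. Hence $q=b/\mu$ eventually satisfies $w^{*T}q\ge2\beta$ for some $\beta>0$. Since all $q_i\le1$, the entries $q_i$ with $i\in I$ are bounded.

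Define a bounded vector $\tilde q\ge q$ by $\tilde q_i=q_i$ on $I$ and $\tilde q_i=(q_i)_+$ elsewhere. Outside $I$, estimate (13) gives $\hat w_i^k|q_i|=O(\sqrt{r_k}/\mu)=o(1)$. By (9) and stationarity, $b^T\hat w^k\le\epsilon_k\mu+O(r_k)$. Therefore $\tilde q^T\hat w^k\le o(1)$, and

$$\Psi(\epsilon_kq,\hat w^k)\le\Psi(\epsilon_k\tilde q,\hat w^k)\le\epsilon_k\tilde q^T\hat w^k+O(\epsilon_k^2)\le o(\epsilon_k).$$

Apply (8) with $s=\epsilon_kq$. □

**Theorem 1.** *Assume (a)-(d). Let $w^0>0$, $t_0>0$ and $\eta\in(0,1)$ be arbitrary, and consider an infinite run of Algorithm 1 with $t_k\to0$, for instance with $t_{k+1}=\eta t_k$.*

*(i) Only finitely many resets and corrections occur. Moreover, $\operatorname{dist}(x^k,X^*)\to0$ and $w^k$ converges to some $w^\infty\in\Lambda$.*

*(ii) There is $C$, which may depend on the run, such that for all large $k$ we have $r_k\le Ct_kr_{k-1}$ and*

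$$\max\{\|w^{k+1}-w^\infty\|,\ |z^k-z^*|,\ |F(x^k)-z^*|,\ \|g(x^k)_+\|\}\le Ct_k\|w^k-w^\infty\|. \tag{15}$$

*(iii) If (7) also holds, then $\operatorname{dist}(x^k,X^*)\le C(t_k\|w^k-w^\infty\|)^{2/\vartheta}$ for all large $k$.*

*Proof.* We begin with (i). Write $D_k=D(w^*,w^k)$, and suppose that there are infinitely many resets. Then $R\to\infty$, and $\mathcal K=\{k\mid D_k\le D_0+1\}$ is infinite. By Lemma 4, no large $k\in\mathcal K$ is a reset. By (11) and Lemma 5, $D_{k+1}\le D_k+e_k$ for all large $k\in\mathcal K$.

After a reset, $D_k$ returns to $D_0$. If this reset is late enough, the remaining sum in Lemma 2 is less than one. By induction, all later iterations lie in $\mathcal K$ and none is a reset. This is a contradiction.

Hence $\hat w^k$ is bounded and eventually $r_k\le t_k^{3/4}$. Since $\sum\nu^{-1/2}=\infty$, infinitely many corrections would give $D_k\to-\infty$ by Lemmas 2 and 5. So eventually $w^{k+1}=\hat w^k$, and $\epsilon_k$ equals a constant $\epsilon>0$.

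By (11), $D(w',w^k)$ now converges for every $w'\in W$, and

$$\Gamma_k=o(t_k). \tag{16}$$

Let $\omega^1,\omega^2$ be cluster points of $w^k$. They lie in $\Lambda$ by (13), and their shifted entries are positive on $E$. The affine function $w'\mapsto D(w',\omega^1)-D(w',\omega^2)$ vanishes on $W$, hence on $\Lambda$. Taking $w'=\omega^1$ gives $\omega^1=\omega^2$. This proves (i).

For (ii), put $\Delta_k=w^{k+1}-w^k$, and let $\ell_i$ be the numbers of Proposition 5 for iteration $k$. For $i\in E$,

$$h_i(y^k)\le t_k\ell_i\ \text{ with equality if }\hat w_i^k>0,\qquad t_k|\ell_i|\le Ct_k\|\Delta_k\|\le Cr_k. \tag{17}$$

The main point is the estimate

$$\Gamma_k=O(r_k^2). \tag{18}$$

Suppose that it fails. Then along a subsequence $r_k=o(\sqrt{\Gamma_k})$ and $x^k\to x^*\in X^*$. Put $A=A(x^*)$. We shall show that along this subsequence

$$(w^\infty)^Tc(x^k)\le o(\Gamma_k). \tag{19}$$

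*A comparison point.* By (5), the inclusion $K_A\subset\operatorname{span}\Lambda$ and Farkas' lemma, the system

$$\nabla c_i(x^*)^Td-c_i(x^k)\le C\Gamma_k\qquad(i\in A)$$

has a solution $d^0$. At $d^0$, the sum of the left sides with weights $w_i^*$ is $-w^{*T}c(x^k)=O(\Gamma_k)$. Hence the left sides with $i\in I$ are $O(\Gamma_k)$ in absolute value.

Put $B=\{i\in I\mid\hat w_i^k>0\}$ and

$$\lambda_i(d)=\nabla c_i(x^*)^Td+h_i(x^*,z^k)-t_k\ell_i\qquad(i\in A).$$

On $A$ we have $h_i(x^*,z^k)=h_i(y^k)-c_i(x^k)$. So by (17), for a larger $C$, the vector $d^0$ solves

$$\lambda_i(d)\le C\Gamma_k\quad(i\in A),\qquad\lambda_i(d)\ge-C\Gamma_k\quad(i\in B).$$

Since $\lambda_i(0)=O(r_k)$ and only finitely many matrices occur, Lemma 1 gives a solution $d=O(r_k)$ of this system.

For large $k$ the point $y'=(x^*+d,z^k)$ lies in $X\times\mathbb R$. The numbers $\delta_i=h_i(y')-t_k\ell_i=\lambda_i(d)+O(r_k^2)$ satisfy

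$$\delta_i=O(r_k)\text{ and }\delta_i\le C\Gamma_k\ \text{ on }A,\qquad|\delta_i|\le C\Gamma_k\ \text{ on }B.$$

*Comparison of values.* By the definition of $\psi$ and Proposition 5, an index $i\in A$ contributes $t_k\psi(\delta_i/t_k,\hat w_i^k)$ to $P(y',w^k,t_k)-P(y^k,w^k,t_k)$. This contribution is at most $\hat w_i^k\delta_i+o(\Gamma_k)$, for the following reasons.

- If $i\in B$ or $\delta_i\ge0$, the remainder is $O(\Gamma_k^2/t_k)$, and (16) applies.
- Otherwise the contribution is nonpositive. Also $\hat w_i^k=0$ or $i\notin I$, so (13) gives $\hat w_i^k|\delta_i|=O(r_k\sqrt{\Gamma_k})=o(\Gamma_k)$.

For $i\notin A$, we have $h_i\le-\beta<0$ at both points. If $\sigma>0$, the contribution is zero for large $k$. If $\sigma=0$, then $\hat w_i^k\le r_k$, and $\|y'-y^k\|=O(\sqrt{\Gamma_k})$ by (d) and Proposition 4. Taylor's formula for the exponential then bounds the contribution by

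$$O(r_k\sqrt{\Gamma_k})+O(t_k^{-1}e^{-\beta/t_k}\Gamma_k)=o(\Gamma_k).$$

The minimality of $y^k$, together with (13), (17) and the support property of $\bar w^k$, now gives

$$0\le\sum_{i\in A}\bar w_i^k\delta_i+o(\Gamma_k)=(\bar w^k)^T\big(c(x^*+d)-c(x^k)\big)+o(\Gamma_k).$$

Here $(\bar w^k)^Tc(x^*+d)=O(r_k^2)=o(\Gamma_k)$. Also $(\bar w^k-w^\infty)^Tc(x^k)=o(\Gamma_k)$ by (5). This proves (19).

*A correction is forced.* Along the same subsequence, $\|c(x^k)_+\|^2=o(\Gamma_k)$ by (10). We can therefore fix an index $p$ in it such that

$$w^{*T}c(x^p)\ge\frac{\Gamma_p}2>0,\qquad\|c(x^p)_+\|^2+\big((w^\infty)^Tc(x^p)\big)_+<\frac{\epsilon\Gamma_p}{2\|w^*\|}.$$

Keep $p$ fixed and let $k\to\infty$ in Step 4. Then $a\to c(x^p)$ and $\hat w^k\to w^\infty$. Since $w^{*T}b\le\|w^*\|\mu$, estimate (14) gives $\liminf\mu\ge\Gamma_p/(2\|w^*\|)$. So (9) holds for all large $k$, contrary to (i). This proves (18).

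*The error bound.* By (13) and (18),

$$\operatorname{dist}(w^{k+1},\Lambda)\le\|w^{k+1}-\bar w^k\|=O(r_k). \tag{20}$$

Next, $r_k=O(t_k\|\Delta_k\|)$. Indeed, on $E$ the entries of $\min(\hat w^k,-h(y^k))$ vanish if $\hat w_i^k=0$, and are bounded by (17) otherwise. Outside $E$ we have $\sigma=0$ and $h_i(y^k)\le-\beta<0$, so eventually $\hat w_i^k\le t_k|(\Delta_k)_i|$.

Let $w'$ be the point of $\Lambda$ nearest to $w^k$. By (17), (20), (5) and (18),

$$t_k\sum_{i\in E}(\hat w_i^k-w_i')\ell_i\le\sum_{i\in E}(\hat w_i^k-\bar w_i^k)h_i(y^k)+(\bar w^k-w')^Tc(x^k)=O(r_k^2).$$

On $E$ we have $(\Delta_k)_i\ell_i\ge\beta'(\Delta_k)_i^2$ for some $\beta'>0$. Outside $E$ we have $|(\Delta_k)_i|\le w_i^k\le\|w^k-w'\|$. Writing $\hat w^k-w'=\Delta_k+(w^k-w')$, we obtain

$$\|\Delta_k\|^2\le C\|w^k-w'\|\|\Delta_k\|+Ct_k\|\Delta_k\|^2.$$

Consequently,

$$\|\Delta_k\|=O(\operatorname{dist}(w^k,\Lambda)),\qquad r_k=O(t_k\operatorname{dist}(w^k,\Lambda)). \tag{21}$$

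Estimates (20) and (21) give $r_k\le Ct_kr_{k-1}$ and

$$\|w^{k+1}-w^\infty\|\le\sum_{j>k}\|\Delta_j\|\le C\sum_{j\ge k}r_j=O(r_k).$$

The other terms on the left of (15) are $O(r_k)$ by Lemmas 2 and 3. Thus (21) proves (ii). Statement (iii) follows from (18), (21) and Proposition 4. □

**Corollary 1.** *Let the data be $C^2$, let some multiplier at a Kuhn-Tucker point $x^*$ satisfy SOSC, and let $X$ be a small closed ball centered at $x^*$. If $\sigma=0$, assume also that some multiplier is strictly complementary. Then every infinite run with $t_k\to0$ satisfies, for large $k$,*

$$\max\{\|x^k-x^*\|,\ |z^k-z^*|,\ \|w^{k+1}-w^\infty\|\}\le Ct_k\|w^k-w^\infty\|.$$

*Proof.* Combine Proposition 1(ii) and Theorem 1 with $\vartheta=2$. □

This is an asymptotic form of the bound in [8]. It has no term $|z-z^*|$, and it needs neither linear independence nor a nearby starting multiplier.

**Corollary 2.** *Assume (a)-(d) and consider an infinite run.*

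*(i) If $t_{k+1}=\min\{\eta t_k,r_k\}$ for all $k$, then $r_k\to0$ Q-quadratically.*

*(ii) If $t_{k+1}=t_k$ whenever Step 5 allows it, then $t_k$ is eventually constant. Moreover, $r_k\to0$ Q-linearly, $\operatorname{dist}(x^k,X^*)\to0$, and $w^k$ converges R-linearly to a point of $\Lambda$.*

*Proof.* Part (i) follows from $r_k\le Ct_kr_{k-1}$.

In (ii), infinitely many reductions would give $t_k\to0$. By Theorem 1, all late iterations would then be ordinary with $r_k\le\eta r_{k-1}$, so no further reduction would occur. Thus $t_k$ is eventually constant. By Step 5, all late iterations are ordinary with $r_k\le\eta r_{k-1}$. The rest follows from $\|w^{k+1}-w^k\|\le r_k/t_k$ and Lemma 3. □

## 4. Worked Examples

The examples are solved exactly. No numerical experiments are reported.

**Example 1** (the delayed update of $z$). The algorithm of [8] minimizes $G$ in $x$ only. It then puts $z^{k+1}=t_k\log\sum_iu_i^ke^{f_i(x^k)/t_k}$ and $t_{k+1}=\eta t_k$. Apply it to the nondegenerate problem $\min\{-x\mid x\le0\}$. With $b_k=t_k\log v^k$,

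$$x^k=-\tfrac12(z^k+b_k),\qquad z^{k+1}=-x^k,\qquad b_{k+1}=\eta(b_k+x^k).$$

Hence $2x^{k+1}=(1+\eta)x^k-\eta x^{k-1}$, where $x^{-1}=-z^0$. This recurrence has constant coefficients and is invertible. For $z^0\ne0$, the iterates therefore cannot converge superlinearly.

**Example 2** (the corrections cannot be omitted). Let $l=0$, $\sigma=0$ and

$$f(x)=(x_1^2,\ x_2^2-x_1^2,\ -x_2^2,\ 2x_1x_2,\ -2x_1x_2).$$

The solution is $0$ and $\Lambda$ is the unit simplex. The multiplier $u=(3,2,1,1,1)/8$ gives $u^Tf=\|x\|^2/8$, so it satisfies SOSC and strict complementarity.

Perform only ordinary iterations, with $X$ a large ball, starting from a multiple of $(\frac12,1,1,1,1)$. Scale $u$ so that $u_4=u_5=1$, and put $\alpha=x_1^2/t$ and $\beta=x_2^2/t$. Each subproblem minimizes

$$Q(\alpha,\beta)=u_1e^\alpha+u_2e^{\beta-\alpha}+u_3e^{-\beta}+2\cosh(2\sqrt{\alpha\beta}),\qquad\alpha,\beta\ge0.$$

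Suppose that $\frac12\le u_1<u_2=u_3\le1$. For $\beta>0$,

$$Q(\alpha,\beta)-Q(\alpha,0)>u_2\beta(e^{-\alpha}-1)+4\alpha\beta\ge0.$$

So the minimizer has $\beta=0$ and $e^{2\alpha}=u_2/u_1$. The update replaces $u_1,u_2$ by their geometric mean.

Suppose next that $\frac12\le u_1=u_2<u_3\le1$. A minimizer has $2u_1e^{\beta/2}\le2u_1+u_3$, so $e^\beta\le4$. For such $\beta$ and $\alpha>0$,

$$Q(\alpha,\beta)-Q(0,\beta)>u_1\alpha(1-e^\beta)+4\alpha\beta\ge0.$$

So $\alpha=0$ and $e^{2\beta}=u_3/u_2$. The update replaces $u_2,u_3$ by their geometric mean.

The two cases alternate, and

$$\log(u_3^k/u_1^k)=2^{-k}\log2,\qquad\|x^k\|^2=2^{-k-1}t_k\log2.$$

The multipliers converge only linearly, to a vector with $u^Tf\equiv0$. Estimate (15) fails however fast $t_k$ tends to zero.

**Example 3** (problems without SOSC). Compose the functions of Example 2 with a smooth map $\Phi:\mathbb R^n\to\mathbb R^2$ whose zero set is nonempty and lies in $\operatorname{int}X$. Then $X^*=\Phi^{-1}(0)$ and $\Lambda$ is again the simplex. Condition (c) holds with $\gamma=0$ near $(3,2,1,1,1)/8$, so Theorem 1 applies for every $\sigma>0$.

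For $\Phi(x)=(x_1^3,x_2^3)$, all gradients and Hessians vanish at the solution, and (7) holds with $\vartheta=6$. For $\Phi(x)=(x_1^2+x_2^2-1,x_3)$, the solutions form a circle, and (7) holds with $\vartheta=2$.

**Remark 2.** Strict complementarity cannot be deleted from (d). For $\min\{x^2\mid x\le0\}$ and $\sigma=0$, an ordinary iteration gives $v^{k+1}=v^k\exp(-v^{k+1}/(2t_k))$, and the optimal multiplier is $0$. If (15) held, then $v^{k+1}/v^k\ge e^{-Cv^k/2}\to1$, which contradicts (15) itself.
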